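# Asynchronous iterations with order intervals for M-functions from arbitrary initial vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study asynchronous iterations with flexible communication for a system $a(y)=b$, where $a$ is continuous and off-diagonally antitone. The convergence theorem of Miellou, El Baz and Spiteri for surjective M-functions requires an initial supersolution and monotonically ordered data. We remove both requirements. We ask only that no update overshoot its own equation, up to a vanishing tolerance, and that old data be eventually discarded. All such iterations converge, for every $b$, if and only if $a$ is a surjective M-function. The limit is the solution under progress conditions which cover the earlier theorem. With zero tolerances, uniform progress and Lipschitz bounds on $a$ and its inverse, convergence is linear in the number of macro-iterations. If updates stop short by a fixed margin, convergence of all bounded iterations characterizes a larger class of mappings, which includes singular systems.

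**AMS Classifications:** 65 H 10 - 65 N 55 - 65 Y 05

**Key Words and Phrases:** Asynchronous iterations, flexible communication, M-functions, global convergence, Schwarz alternating method.

## 1. Introduction

The theory of asynchronous iterations goes back to Chazan and Miranker [8] and Baudet [1]; accounts can be found in [5], [10], and [15]. Its two main tools are contraction and partial ordering. Bertsekas [2] has placed both in a framework of nested sets.

For continuous surjective M-functions, Rheinboldt [19] has shown that the point Jacobi and Gauss-Seidel methods converge from any initial vector. El Baz [9] has obtained the asynchronous version of this result, and Frommer [14] has treated generalized diagonally dominant functions. These methods are built on the solution of the individual scalar equations.

Miellou, El Baz and Spiteri [17] have allowed approximate block solutions and the exchange of partial updates (see also [12]). Their convergence theorem [17, propositions 6-8] asks very little accuracy of the block solver. In return, the initial vector must satisfy $a(y^0)\ge b$, all updates must go downwards, and the data used for a block must decrease from one update to the next. This excludes a general initial guess, as well as the use of an old message after a newer one.

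El Baz, Frommer and Spiteri [11] have avoided these restrictions by assuming a contraction in a weighted maximum norm. Rates for contracting operators are given in [13], and local results for nonlinear subdomain methods in [7]. A surjective M-function need not provide a contraction. For example, the Jacobi mapping of $a(y)=(y_1-y_2+y_1^3,\ y_2-y_1+y_2^3)$, $b=0$, has a derivative of spectral radius one at the solution. When the solution is not unique, asynchronous relaxation can oscillate [4]; convergence under bounded delays is studied in [20].

Here we remove the three restrictions of [17] under the same assumptions on $a$. The monotone block solvers are replaced by arbitrary steps which pass a sign test on the local residual. We show that every resulting sequence converges, however short its steps are, and that this property characterizes surjective M-functions (theorem 1). Progress conditions like those of [17] are then needed only to identify the limit (theorem 3). Since a step need not reduce the error, the proof does not use a prescribed family of shrinking sets. It adapts the fluctuation method for differential equations [16].

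Section 2 collects the properties of M-functions which we need. Section 3 defines the iterations and characterizes their convergence, with and without a margin. Section 4 identifies the limit and gives upper and lower bounds on the speed of convergence. Discretized boundary value problems are treated in Section 5.

## 2. Problem statement

### 2.1. Notations and inverted pairs

Inequalities between vectors, strict or not, hold in every component. We write $x\vee y$ and $x\wedge y$ for the componentwise maximum and minimum, $x^+=x\vee0$, $e=(1,\dots,1)$, and $\langle x,y\rangle=\{z\mid x\le z\le y\}$. Norms and diameters refer to the maximum norm.

For $I\subset\{1,\dots,n\}$, the vector $(z_I;y)$ is obtained from $y$ by replacing $y_I$ with $z_I$. In particular, $a_j(t;y)$ is the value of $a_j$ when $y_j$ is replaced with $t$.

Throughout the paper $a:R^n\to R^n$ is continuous and off-diagonally antitone, that is,

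$$x\le y \text{ and } x_j=y_j \quad\text{imply}\quad a_j(y)\le a_j(x). \tag{2.1}$$

It is an M-function if, in addition, $a(x)\le a(y)$ implies $x\le y$. The problem to be solved is

$$a(y)=b. \tag{2.2}$$

**Definition 1.** Let $\ell\le u$, $\ell\ne u$. The support of the pair $(\ell,u)$ is $D=\{j\mid \ell_j<u_j\}$. The pair is *inverted* if $a_j(u)\le a_j(\ell)$ for all $j\in D$, and *strictly inverted* if all these inequalities are strict. We call $a$ a *weak M-function* if it has no strictly inverted pair.

These notions are forms of the $P$ and $P_0$ properties of Moré and Rheinboldt [18], and the next statement is essentially known.

**Proposition 1.** (a) Suppose that $x\not\le v$ and that $a_j(x)\le a_j(v)$ whenever $x_j>v_j$. Then $(v,x\vee v)$ is an inverted pair with support $\{j\mid x_j>v_j\}$.

(b) The mapping $a$ is an M-function if and only if it has no inverted pair.

Proof: If $x_j>v_j$, then (2.1) gives $a_j(x\vee v)\le a_j(x)$. This proves (a), and hence the "if" part of (b). Conversely, by (2.1) an inverted pair satisfies $a(u)\le a(\ell)$ in all components, which is impossible for an M-function. $\square$

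### 2.2. Subproblems

Let $a$ be a surjective M-function, and denote by $\overline y$ the solution of (2.2). For all $I$ and $y$, the mapping $z_I\mapsto a_I(z_I;y)$ is again a surjective M-function [19, theorem 3.5]. So the subproblem $a_I(z_I;y)=b_I$ has a unique solution $F_I(y)$. We write $f_j$ for $F_{\{j\}}$. Since $a_j(t;y)$ is strictly increasing in $t$, (2.1) shows that $f_j$ is isotone.

For $r\ge0$ let $Q(r)=\langle a^{-1}(b-re),\,a^{-1}(b+re)\rangle$. Then

$$\|a(y)-b\|\le r\ \Rightarrow\ y\in Q(r),\qquad y\in Q(r)\ \Rightarrow\ (F_I(y);y)\in Q(r). \tag{2.3}$$

The first implication is inverse isotonicity. For the second, $(F_I(y);y)$ can leave $Q(r)$ only in components where $a_j=b_j$, and proposition 1 excludes this.

As $r\downarrow0$, the endpoints of $Q(r)$ are monotone and bounded. By continuity of $a$, both tend to $\overline y$.

## 3. Two-sided asynchronous iterations with order intervals

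### 3.1. The class of iterations

**Definition 2.** Let $b^-\le b^+$. Consider integers $0\le\rho(p)\le p$ with $\rho(p)\to\infty$, and tolerances $\varepsilon_p\ge0$ with $\varepsilon_p\to0$. Given a sequence $\{y^p\}$ in $R^n$, let $B^p$ be the smallest order interval containing $y^{\rho(p)},\dots,y^{p+1}$. The sequence is a *two-sided iteration with levels* $(b^-,b^+)$ if, for all $p$ and $j$,

$$\begin{cases} y_j^{p+1}>y_j^p\ \Rightarrow\ a_j(y_j^{p+1};z)\le b_j^-+\varepsilon_p &\text{for some } z\in B^p,\\[2pt] y_j^{p+1}<y_j^p\ \Rightarrow\ a_j(y_j^{p+1};z)\ge b_j^+-\varepsilon_p &\text{for some } z\in B^p.\end{cases} \tag{3.1}$$

If $b^-=b^+=b$, we speak of a two-sided iteration for (2.2).

**Remark 1.** A typical step for (2.2) is as follows. A processor selects a set $I$ and reads a vector $\tilde y$ in the order interval spanned by $y^{\rho(p)},\dots,y^p$. It then writes any $z_I$ such that

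$$(z_j-y_j^p)\,\big(a_j(z_I;\tilde y)-b_j\big)\le\varepsilon_p|z_j-y_j^p|,\quad j\in I. \tag{3.2}$$

Since $(z_I;\tilde y)\in B^p$, condition (3.1) holds. The sets $I$ may overlap and vary with $p$. Partial updates may be counted as steps, and successive readings need not be ordered. Exact block solutions, underrelaxed point steps, and all approximate solutions with residual at most $\varepsilon_p$ satisfy (3.2).

**Remark 2.** In [17], where $b=0$, the data $\tilde y^p$ lie between the current iterate and delayed ones. An $a$-supermapping returns $z_I\le y^p_I$ with $a_I(z_I;\tilde y^p)\ge0$. Thus (3.2) holds with $\varepsilon_p=0$, and the iterations of [17, propositions 7 and 8] are two-sided iterations.

### 3.2. Bounds and oscillations

**Proposition 2.** Consider a two-sided iteration and a step $p$ such that $y^{\rho(p)},\dots,y^p\in\langle w,v\rangle$, where

$$a(v)\ge b^-+\varepsilon_pe,\qquad a(w)\le b^+-\varepsilon_pe. \tag{3.3}$$

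If $y^{p+1}\notin\langle w,v\rangle$, then there is an inverted pair whose support consists of components changed at step $p$. This pair is strictly inverted if the inequalities (3.3) are strict.

Proof: Suppose that $x=v\vee y^{p+1}$ differs from $v$. The vector $x$ is an upper bound of $B^p$. If $x_j>v_j$, then component $j$ has increased to $x_j$. By (2.1), (3.1), and (3.3),

$$a_j(x)\le b_j^-+\varepsilon_p\le a_j(v).$$

So $(v,x)$ is the required pair. If $y^{p+1}\not\ge w$, the same argument applies to $(w\wedge y^{p+1},w)$. $\square$

**Proposition 3.** Let $\{y^p\}$ be a bounded two-sided iteration, with componentwise lower and upper limits $\ell$ and $u$. If $\ell_j<u_j$, then

$$a_j(u)\le b_j^-\le b_j^+\le a_j(\ell).$$

Proof: Let $0<\eta<u_j-\ell_j$. Since $\rho(p)\to\infty$, the vector $u+\eta e$ is an upper bound of $B^p$ for large $p$. Component $j$ lies infinitely often on each side of $u_j-\eta$. Hence there are arbitrarily large $p$ with

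$$y_j^p\le u_j-\eta<y_j^{p+1}\le u_j+\eta .$$

For these $p$, (2.1) and (3.1) give $a_j(y_j^{p+1};u+\eta e)\le b_j^-+\varepsilon_p$. Letting $p\to\infty$ and $\eta\to0$, we obtain $a_j(u)\le b_j^-$. The inequality for $\ell$ follows in the same way from the downward crossings of $\ell_j+\eta$. $\square$

### 3.3. Necessary and sufficient conditions of convergence

**Theorem 1.** For a continuous off-diagonally antitone mapping $a$, the following statements are equivalent.

(i) $a$ is a surjective M-function.

(ii) For every $b$, every two-sided iteration for (2.2) converges, whatever its initial vector.

(iii) For every $b$, every two-sided iteration for (2.2) which has zero tolerances and changes at most one component per step converges.

Proof: Assume (i), and let $r=\max\{\|a(y^0)-b\|,\sup_p\varepsilon_p\}$. Then $y^0\in Q(r)$. By propositions 1 and 2 and induction, all iterates lie in $Q(r)$. If the lower and upper limits differed, proposition 3 would make them an inverted pair. So (ii) holds. Clearly (ii) implies (iii).

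Assume now (iii), and suppose that an inverted pair exists. Choose one, $(\ell,u)$, whose support $D$ has the least possible cardinality. Choose $b$ with $a_j(u)\le b_j\le a_j(\ell)$ for $j\in D$.

If $D$ has one element, the sequence $\ell,u,\ell,u,\dots$ contradicts (iii). So $D$ has at least two elements. By minimality, every $a_j(t;y)$ is then strictly increasing in $t$. We may suppose that $1\in D$, and we put $D'=D\setminus\{1\}$.

We first eliminate the components in $D'$. For $t\in[\ell_1,u_1]$, we seek $x\in\langle\ell,u\rangle$ with $x_1=t$ such that, for all $j\in D'$,

$$x_j>\ell_j\ \Rightarrow\ a_j(x)\le b_j,\qquad x_j<u_j\ \Rightarrow\ a_j(x)\ge b_j. \tag{3.4}$$

If $x$ and $x'$ are solutions and $x_j>x'_j$, then $a_j(x)\le b_j\le a_j(x')$. By proposition 1(a) and the minimality of $D$, there is at most one solution.

To construct it, start from any $x\in\langle\ell,u\rangle$ with $x_1=t$ and visit $D'$ cyclically. At each visit give $x_j$ the unique value in $[\ell_j,u_j]$ which satisfies (3.4) for that $j$. These steps satisfy (3.1) with zero tolerance. By proposition 3 and minimality, the sequence converges. For each $j$, (3.4) defines a closed set which is visited infinitely often. So the limit is a solution, which we denote by $c(t)$.

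Uniqueness and compactness show that $c$ is continuous. Moreover $c(\ell_1)=\ell$ and $c(u_1)=u$. Thus $g(t)=a_1(c(t))$ is continuous and $g(u_1)\le g(\ell_1)$. Either $g$ is constant, or $g(s)>g(t)$ for some $s<t$. In both cases there are a number $\beta$ and disjoint nondegenerate closed intervals $S,S'\subset[\ell_1,u_1]$, with $S$ to the left of $S'$, such that

$$g\ge\beta \text{ on } S,\qquad g\le\beta \text{ on } S'.$$

Replace $b_1$ with $\beta$, which does not affect $c$. Choose $t_0<t_2<t_4<\cdots$ in $S$ and $t_1>t_3>\cdots$ in $S'$. Strict monotonicity gives

$$a_1(t_{k+2};c(t_k))>\beta\ \ (k\text{ even}),\qquad a_1(t_{k+2};c(t_k))<\beta\ \ (k\text{ odd}). \tag{3.5}$$

We now build an iteration in phases. Its initial vector $x^0$ is $c(t_0)$ with first component replaced with $t_1$. At the start of phase $k\ge1$ the first component is $t_k$. Run the cyclic process above until it reaches a vector $x^k$ so close to $c(t_k)$ that (3.5) holds with $x^k$ in place of $c(t_k)$. End the phase by changing the first component to $t_{k+1}$.

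This last step satisfies (3.1) with $z=x^{k-1}$. During phase $k$ let $\rho(p)$ be the iteration number of $x^{k-1}$, so that $\rho(p)\to\infty$. The first component alternates between $S$ and $S'$, which contradicts (iii). Hence $a$ is an M-function.

It remains to prove surjectivity. Given $b$, visit all components cyclically. Increase $y_j$ if $a_j(y)<b_j$, and decrease it if $a_j(y)>b_j$. Stop as soon as $a_j=b_j$ or the displacement equals one. By (iii) this sequence converges. Its steps are therefore eventually shorter than one, and each of them then ends with $a_j=b_j$. The limit solves (2.2). $\square$

**Remark 3.** Neither requirement of definition 2 can be dropped. Take $b=0$.

For $a(y)=(y_1,\ y_2-y_1)$, let $y_1$ pass from $1$ to $0$. If both values could be read forever, $y_2$ could alternate between them.

For $a(y)=(y_1-\gamma y_2,\ y_2-\gamma y_1)$ with $0<\gamma<1$, a Jacobi step with relaxation factor $\tau$ multiplies $(1,-1)$ by $1-\tau(1+\gamma)$. So every fixed overshoot $\tau>1$ leads to divergence when $\gamma$ is close to one.

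We next let the updates stop short of the target. Slack of a related kind is used in the $\varepsilon$-relaxation method for network flows [3].

**Theorem 2.** A continuous off-diagonally antitone mapping is a weak M-function if and only if, for all levels $b^-<b^+$, every bounded two-sided iteration converges.

Proof: If such an iteration does not converge, its lower and upper limits form a strictly inverted pair by proposition 3. Conversely, let $(\ell,u)$ be strictly inverted. Choose $b^-<b^+$ with $b_j^-=a_j(u)$ and $b_j^+=a_j(\ell)$ on the support. Then $\ell,u,\ell,u,\dots$ satisfies (3.1). $\square$

## 4. Progress conditions and associated convergence results

In this Section $a$ is a surjective M-function and $\{y^p\}$ is a two-sided iteration for (2.2). The sets $I_1,\dots,I_\alpha$ cover $\{1,\dots,n\}$ and may overlap.

### 4.1. Identification of the limit

Let $d_p$ be the diameter of $B^p$. Note that $d_p\ge\|y^{p+1}-y^p\|$.

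**Definition 3.** The iteration *makes progress on* $I$ if there are infinitely many steps $p$, and vectors $\tilde y^p\in B^p$, satisfying one of the following conditions.

(P1) $d_p\ge\psi(\tilde y^p)$, for a fixed lower semicontinuous $\psi\ge0$ which vanishes only where $a_I=b_I$.

(P2) $d_p\ge\delta\,\|\tilde y^p_I-F_I(\tilde y^p)\|$, for a fixed $\delta>0$.

(P3) $\|a_I(y_I^{p+1};\tilde y^p)-b_I\|\le\theta\,\|a_I(\tilde y^p)-b_I\|+\varepsilon_p$, for a fixed $\theta<1$.

**Theorem 3.** Let $a$ be a continuous surjective M-function. Every two-sided iteration for (2.2) which makes progress on each $I_i$ converges to $\overline y$, whatever its initial vector.

Proof: By theorem 1 the iteration has a limit $y^*$. Since $\rho(p)\to\infty$, we have $d_p\to0$ and $\tilde y^p\to y^*$. Let $I=I_i$.

Under (P1), $\psi(y^*)=0$. Under (P2), $F_I(\tilde y^p)\to y_I^*$, and we pass to the limit in $a_I(F_I(\tilde y^p);\tilde y^p)=b_I$. Under (P3), $\|a_I(y^*)-b_I\|\le\theta\|a_I(y^*)-b_I\|$. In each case $a_I(y^*)=b_I$. $\square$

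**Remark 4.** The $a$-supermappings of the second kind of [17] satisfy (P2). Those of the first kind move at least as far as an $a$-supermapping $G$ which is continuous along decreasing sequences. They satisfy the inequality in (P1) with $\psi(y)=\|y_I-G_I(y)\|$. The proof above uses semicontinuity only along the sequence $\tilde y^p$, which is decreasing in [17]. So both convergence results of [17] are recovered. From a general initial vector the iterates are, of course, no longer monotone.

### 4.2. Uniform and linear convergence

We now take $\varepsilon_p=0$ and measure time in macro-iterations (see [10]). Let $0=p_0<p_1<\cdots$ satisfy $\rho(p)\ge p_k$ for all $p\ge p_{k+1}$. Macro-iteration $k$ consists of the steps $p_k\le p<p_{k+1}$.

For a *window* $[s,t]$ of integers, of length $t-s$, let $H[s,t]$ be the smallest order interval containing the $y^p$ with $p_s\le p\le p_t$. Then

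$$B^p\subset H[s,t]\quad\text{for } p_{s+1}\le p<p_t. \tag{4.1}$$

If $B^p\subset\langle\ell,u\rangle$, then (2.1) and (3.1) give

$$y_j^{p+1}>y_j^p\ \Rightarrow\ y_j^{p+1}\le f_j(u),\qquad y_j^{p+1}<y_j^p\ \Rightarrow\ y_j^{p+1}\ge f_j(\ell). \tag{4.2}$$

Fix $r_0>0$ with $r_0\ge\|a(y^0)-b\|$. All iterates lie in $Q(r_0)$. Let $\omega$ be the modulus of continuity of $a$ on $Q(r_0)$. The following quantitative form of proposition 3 needs no progress condition.

**Proposition 4.** Let $m\ge1$ be an integer and $N_m=2(m+1)^{2n}$. Let $W$ be a window of length $N_m$ whose order interval has diameter at most $R$. Then $W$ contains a window of length at least two whose order interval $\langle\ell,u\rangle$ satisfies

$$a(u)-a(\ell)\le2\,\omega(nR/m)\,e. \tag{4.3}$$

Proof: Put $\eta=nR/m$. Call component $j$ *still* on a window if the order interval $\langle\ell,u\rangle$ of that window has $u_j-\ell_j\le\eta$. A still component remains so on every subwindow. It satisfies its row of (4.3), because

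$$a_j(u)\le a_j(u_j;\ell)\le a_j(\ell)+\omega(\eta).$$

Let $[s,t]\subset W$ have length $(m+1)^2T$, where $T\ge2$ is an integer. We claim that it contains either a window as required, or a window of length $T$ with more still components. This suffices: after at most $n$ applications, either the first case has occurred or all components are still on a window of length at least two.

To prove the claim, put $s_i=s+i(m+1)T$ for $0\le i\le m$. The order intervals $H[s_i,t]$ are nested, and the sum of the side lengths of each is at most $nR$. So for some $i<m$ this sum decreases by at most $\eta$ from $H[s_i,t]=\langle\ell,u\rangle$ to $H[s_{i+1},t]=\langle\ell',u'\rangle$.

By (4.1), the implications (4.2) hold for $p_{s_i+1}\le p<p_t$. During these steps, a component which is at most $f_j(u)$ remains so, and a component which is at least $f_j(\ell)$ remains so. Put $q=p_{s_{i+1}}$.

Suppose first that $y_j^q\notin[f_j(\ell),f_j(u)]$ for some $j$ which is not still on $[s,t]$. If $y_j^q>f_j(u)$, then $y_j^p>f_j(u)$ for $p_{s_i+1}\le p\le q$, so component $j$ does not increase in this range. If $y_j^q<f_j(\ell)$, it does not decrease. Thus it is monotone on $[s_i+1,s_{i+1}]$. This window contains $m$ consecutive windows of length $T$. On one of them component $j$ varies by at most $R/m\le\eta$, and the number of still components has increased.

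Otherwise, every $j$ which is not still on $[s,t]$ satisfies $f_j(\ell)\le\ell'_j\le u'_j\le f_j(u)$. Since $u_j-u_j'\le\eta$ and $\ell_j'-\ell_j\le\eta$, we get

$$a_j(u)\le a_j(u'_j;u)+\omega(\eta)\le b_j+\omega(\eta),\qquad a_j(\ell)\ge a_j(\ell'_j;\ell)-\omega(\eta)\ge b_j-\omega(\eta).$$

Hence $[s_i,t]$ satisfies (4.3). $\square$

For linear rates we assume that, for all $x,y\in Q(r_0)$,

$$\|a(x)-a(y)\|\le L\|x-y\|,\qquad \|(x-y)^+\|\le M\|(a(x)-a(y))^+\|. \tag{4.4}$$

We put $\kappa=LM\ge1$. For $r\le r_0$, every point of $Q(r)$ is then within $Mr$ of $\overline y$.

**Theorem 4.** Let $a$ be a continuous surjective M-function and let the tolerances be zero. Suppose that every macro-iteration contains, for each $I_i$, a step satisfying (P2) with a fixed $\delta\in(0,1]$.

(a) For every $\eta>0$ there is a $K$, depending only on $a,b,r_0,\delta$, and $\eta$, such that $\|y^p-\overline y\|\le\eta$ for $p\ge p_K$.

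(b) If (4.4) holds and $N=2\big(\lceil16n\kappa^2/\delta\rceil+1\big)^{2n}$, then

$$\|y^p-\overline y\|\le2^{-k}Mr_0\quad\text{for } p\ge p_{kN},\ k=0,1,\dots \tag{4.5}$$

Proof: Suppose that some $H[s,s+2]$ has diameter at most $\Delta$. Apply (P2) in macro-iteration $s+1$. By (4.1) and (2.3), for each $I=I_i$ there is a $\tilde y\in H[s,s+2]$ with $\|a_I(\tilde y)-b_I\|\le\omega(\Delta/\delta)$. Therefore

$$\|a(y)-b\|\le\omega(\Delta/\delta)+\omega(\Delta)\le2\omega(\Delta/\delta)\quad\text{for all } y\in H[s,s+2].$$

From (2.3) and propositions 1 and 2 we conclude that

$$y^p\in Q\big(2\omega(\Delta/\delta)\big)\quad\text{for all } p\ge p_s. \tag{4.6}$$

(a) Let $R$ be the diameter of $Q(r_0)$. Let $\Delta_m$ be the largest value of $\|u-\ell\|$ over the pairs $\ell\le u$ in $Q(r_0)$ which satisfy (4.3). By compactness and inverse isotonicity, $\Delta_m\to0$. Proposition 4 and (4.6) give $y^p\in Q(2\omega(\Delta_m/\delta))$ for $p\ge p_{N_m}$. These order intervals shrink to $\overline y$.

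(b) Let $m=\lceil16n\kappa^2/\delta\rceil$, so that $N=N_m$. Suppose that $y^p\in Q(r)$ for $p\ge p_t$, where $r\le r_0$. Apply proposition 4 to $[t,t+N]$ with $R=2Mr$. By (4.4) we obtain a subwindow of length two with diameter at most $\Delta=4n\kappa Mr/m$. Then

$$2\omega(\Delta/\delta)\le\frac{8n\kappa^2r}{m\delta}\le\frac r2 .$$

By (4.6), $y^p\in Q(r/2)$ for $p\ge p_{t+N}$. Induction gives (4.5). $\square$

The exponential dependence of $N$ on the dimension cannot be removed under (P2). The construction below is in the spirit of the exponential examples for the asynchronous Bellman-Ford method in [5].

**Proposition 5.** For $n=3q+1$ there are a mapping and an iteration satisfying the assumptions of theorem 4(b), with $L=2$, $M=n$, $r_0=\delta=1$, and $p_k=k$, such that $\|y^p-\overline y\|=1$ for all $p<2^q$. Hence (4.5) requires $N\ge2^q/(1+\log_2n)$.

Proof: Order the unknowns as $x_0,v_1,w_1,x_1,\dots,v_q,w_q,x_q$. Let $b=0$, and let the corresponding components of $a$ be

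$$x_0,\qquad v_i-x_{i-1},\qquad w_i-v_i,\qquad x_i-\max\{x_{i-1},w_i\}\qquad(1\le i\le q).$$

Forward substitution shows that $a$ is surjective and satisfies (4.4) on $R^n$ with $L=2$ and $M=n$. So $a$ is an M-function, and $\overline y=0$.

Start from $x_0=1$, with all other unknowns zero. We construct a finite run by induction on $i$, beginning with the single step $x_0:=0$. Suppose that $x_{i-1}$ falls from $1$ to $0$ exactly $2^{i-1}$ times. Just before each fall insert the steps $v_i:=1$, $x_i:=1$. Just after it insert

$$x_i:=0,\quad w_i:=1,\quad x_i:=1,\quad v_i:=0,\quad w_i:=0,\quad x_i:=0.$$

Each inserted step solves its scalar equation with current data and changes one unknown by one. The earlier equations are not affected, and $x_i$ falls $2^i$ times.

The final run has at least $2^q$ steps and ends at zero; we continue it as a constant sequence. Before each step of the run the iterate is a vector of zeros and ones. It is nonzero, since an exact relaxation leaves the solution fixed. Take $\rho(p)=p$, $\tilde y^p=y^p$, and the single set $I_1=\{1,\dots,n\}$. Then $F_{I_1}=0$, and (P2) holds at every step with $\delta=1$. $\square$

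If every component is relaxed, the classical argument of nested sets [2] gives a rate with no explicit dependence on $n$. Arbitrary steps satisfying (3.1) may be inserted between the relaxations.

**Proposition 6.** Assume (4.4) and zero tolerances, and let $0<\tau\le1$. Suppose that every macro-iteration contains, for each $j$, a step with

$$y_j^{p+1}=(1-\tau')y_j^p+\tau'f_j(\tilde y)\quad\text{for some }\tilde y\in B^p,\ \tau'\in[\tau,1].$$

Then $\|y^p-\overline y\|\le(1-\tau/\kappa)^kMr_0$ for $p\ge p_{2k}$.

Proof: Suppose that $y^p\in Q(r)$ for $p\ge p_s$, where $r\le r_0$, and let $v$ be the upper endpoint of $Q(r)$. By (2.3) and (4.4), $f_j(v)\le v_j-r/L$. The prescribed step in macro-iteration $s+1$ thus gives $y_j^{p+1}\le v_j-\tau r/L$. By (4.2) this bound persists. For $p\ge p_{s+2}$, (4.4) now yields

$$y^p\le v-(\tau r/L)e\le a^{-1}\big(b+(1-\tau/\kappa)re\big).$$

The lower bound is symmetric, and we conclude by induction. $\square$

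## 5. Application to discretized boundary value problems

In this Section $b=0$. Besides (2.1), we assume that for some vector $v>0$ and some $\lambda\ge0$,

$$a(y+tv)\ge a(y)+\lambda te\quad\text{for all } y\in R^n,\ t\ge0. \tag{5.1}$$

**Proposition 7.** Under (5.1), $a$ is a weak M-function. If $\lambda>0$, it is a surjective M-function, and the second inequality of (4.4) holds with $M=\|v\|/\lambda$.

Proof: Let $x\not\le y$, and let $t=\max_k(x_k-y_k)/v_k>0$ be attained at $j$. Then

$$a_j(x)\ge a_j(y+tv)\ge a_j(y)+\lambda t.$$

This gives every assertion except surjectivity.

Let $\lambda>0$, and consider a two-sided iteration with any right-hand side. For large $t$ the interval $\langle-tv,tv\rangle$ contains $y^0$ and satisfies (3.3) for all $p$. By propositions 2 and 3 the iteration converges. Theorem 1 now gives surjectivity. $\square$

### 5.1. Nonsingular problems and the Schwarz alternating method

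Consider

$$a_j(y)=\max_r\min_s\,(A^{rs}y-g^{rs})_j+\varphi_j(y_j). \tag{5.2}$$

Here the finitely many matrices $A^{rs}$ have nonpositive off-diagonal entries, and the $\varphi_j$ are continuous and nondecreasing. Condition (5.1) holds if $A^{rs}v\ge\lambda e$ for all $r,s$. If $\lambda>0$ and the $\varphi_j$ are locally Lipschitz, then (4.4) holds as well.

**Example 1. Nonlinear diffusion and obstacle problems.** For $a(y)=Ay+\varphi(y)-g$, with $A$ a nonsingular M-matrix, take $v=A^{-1}e$ and $\lambda=1$. The same $v$, with $\lambda=\min\{1,v_1,\dots,v_n\}$, serves for the obstacle problem $\min\{Ay-g,\ y-h\}=0$.

**Example 2. Hamilton-Jacobi-Bellman problems.** Let $a(y)=\max_r(A^ry-g^r)$. Assume, as in [17], that every matrix $C$ whose $j$-th row is taken from one of the $A^r$, for each $j$, is a nonsingular M-matrix. Choose $C$ maximizing $e^TC^{-1}e$, and put $v=C^{-1}e$.

If $(A^rv)_j<1$, exchanging row $j$ gives a matrix $C'$ with $C'v\le e$ and $C'v\ne e$. Then $v\le C'^{-1}e$ without equality, which contradicts the choice of $C$. So (5.1) holds with $\lambda=1$.

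In both examples the following methods converge from any initial vector, with unordered messages and with any delays such that $\rho(p)\to\infty$.

*Schwarz methods.* Let the subdomains $I_i$ overlap in any way, and let each be treated infinitely often. Solve each subproblem by any method up to a residual $\varepsilon_p\to0$, and record the local solution as the new iterate on $I_i$. A boundary value may be any convex combination of recent values computed at that point, on any subdomains. Then (3.2) holds, and (P3) holds with $\theta=0$. Theorem 3 applies without forming an augmented system.

*Single Newton steps.* Suppose that the $a_j$ are convex. A Newton or policy iteration step on $I$, of the kind used in [17], produces $\hat z_I$ with $a_I(\hat z_I;\tilde y)\ge0$. From a general vector it may overshoot upwards. However, by (2.1), the vector $z_I=\hat z_I\wedge y_I^p$ satisfies (3.2) with zero tolerance. A related safeguard for policy iteration is due to Bertsekas and Yu [6]. If each macro-iteration also relaxes every scalar equation once, the iteration converges to $\overline y$ by theorem 3. Under (4.4), proposition 6 gives its rate.

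### 5.2. Singular problems

The case $\lambda=0$, $v=e$ covers (5.2) whenever the matrices have nonnegative row sums. No irreducibility or strict dominance is required.

**Corollary 1.** Assume (5.1) with $\lambda=0$, and suppose that $a$ has a zero. Let $\mu>0$. Consider a two-sided iteration with zero tolerances and any initial vector. Suppose that for each $j$ there are infinitely many $p$ such that $b_j^-\le a_j(z)\le b_j^+$ for some $z\in B^p$.

(a) If the levels are $(-\mu e,\mu e)$, the iteration converges to a vector $y^*$ with $\|a(y^*)\|\le\mu$.

(b) Suppose in addition that each $a_j(t;y)$ is strictly increasing in $t$, and that $\pi^Ta(y)=0$ for all $y$ and a fixed $\pi>0$. If the levels are $(-\mu e,0)$ and each step changes at most one component, the iteration converges to an exact solution.

Proof: Let $a(x)=0$, and choose $t\ge0$ such that $y^0\in\langle x-tv,x+tv\rangle$. By (5.1), $a(x-tv)\le0\le a(x+tv)$.

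In case (a) the inequalities (3.3) are strict, and there is no strictly inverted pair. In case (b) they hold, and no inverted pair has a support with one element. In both cases proposition 2 keeps the iterates in this order interval.

By theorem 2 the iterates converge, and their limit satisfies $b^-\le a(y^*)\le b^+$. In case (b), $a(y^*)\le0$ and $\pi^Ta(y^*)=0$ give $a(y^*)=0$. $\square$

**Remark 5.** Part (b) applies to consistent linear systems with an irreducible singular M-matrix and $n\ge2$, such as discretized Neumann problems. The margin $\mu$ may be arbitrarily small and does not depend on the delays. It cannot be zero: for $a(y)=(y_1-y_2,\ y_2-y_1)$, exact relaxation with delayed data can exchange the two components forever.
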